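\documentclass[letterpaper,abstract=true,DIV=14]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Greedy-Clearing Separation via Binary Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative auction should find clearing prices in few rounds, but always posting the price most likely to clear can be very slow.
Paul Tosta, Arnold, and Brero proved this with a one-item, two-bidder auction on \(K\) value profiles, where greedy pricing averages \((K+2)/3\) rounds and another policy needs at most \(\lceil\log_2(K+1)\rceil\).
We give a simpler proof of the full statement.
Both bidders receive the same value \(N/2^d\), where \(N\) is the first part of a random split of \(K+2\) into three positive integers.
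Greedy pricing counts up to \(N\), whose mean follows from symmetry, while the other policy reads the binary digits of \(N\) from demand.
The proof needs no clearing intervals, evaluates no sum, and solves no recurrence.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In an iterative combinatorial auction, the seller learns about private values by quoting prices and watching how demand responds~\citep{parkes2006}.
Bidders must answer every quote, so the number of rounds is a basic measure of the cost of a design.

Bayesian auctions lower this cost by choosing each price from a posterior over values~\citep{brero2018,brero2019}.
Their pricing criterion looks only one round ahead.
\citet{paultosta2026} show how much a one-round criterion can lose: even under the correct prior, maximizing the chance of clearing at once can be worse than optimal pricing by an unbounded factor.
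This separation is the main theoretical result of their paper and the motivation for their reinforcement learning method, FastCombo.

Their proof is elementary, and it rests on three calculations.
The first identifies the clearing gap with the distance to one of \(K\) disjoint intervals.
The second evaluates a quadratic sum to obtain the greedy cost.
The third solves a recurrence for a search over shrinking blocks of profiles.

We choose an instance on which these calculations are unnecessary.
Equal values turn the auction into a game of guessing one number.
A symmetric description of the prior gives its mean immediately.
Dyadic values make each demand report a binary digit of the answer.
The resulting proof, in Appendix~\ref{app:separation}, gives the same round counts for every \(K\) and uses only the definitions below.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model of \citet{paultosta2026} with one item and two bidders, whose private values are \(v=(v_1,v_2)\).
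At a posted price \(p\geq0\), bidder \(i\) demands the item when \(p\leq v_i\).
The clearing gap is the bidders' total maximum utility, plus the price, minus efficient welfare:
\begin{equation}
G(p;v)=\max\{0,v_1-p\}+\max\{0,v_2-p\}+p-\max\{v_1,v_2\}.
\label{eq:gap}
\end{equation}
The price \emph{clears} when \(G(p;v)=0\).

The profile \(v\) is drawn once from a distribution \(F\) known to the auctioneer.
In every round, a policy \(\pi\) posts one price and learns who demands the item and whether the price clears.
Let \(\tau_\pi\) be the index of the first clearing round, or \(\infty\) if there is none, and write \(J_F(\pi)=\mathbb E[\tau_\pi]\).
A possibly randomized policy is \emph{greedy} if each price it posts has the largest probability of clearing given the observations so far.

\section{The Cost of Greedy Clearing}
\label{sec:separation}

The following result separates greedy pricing from optimal pricing.

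\begin{proposition}[{\citealp[Proposition~1]{paultosta2026}}]
\label{prop:separation}
Let \(K\geq2\) be an integer.
In the one-item, two-bidder auction with values and prices in \([0,1]\), there is a distribution \(F\) with exactly \(K\) profiles in its support for which every greedy policy \(\pi_{\mathrm{greedy}}\) and some deterministic policy \(\pi_{\mathrm{info}}\) satisfy
\[
J_F(\pi_{\mathrm{greedy}})=\frac{K+2}{3},
\qquad
J_F(\pi_{\mathrm{info}})\leq\lceil\log_2(K+1)\rceil.
\]
In particular, the greedy cost divided by the optimal cost tends to infinity with \(K\).
\end{proposition}

Our instance hides a single integer, which greedy reads in unary and the informative policy reads in binary.
For example, when \(K=7\) the common value is one of \(1/8,\ldots,7/8\), and smaller values are more likely.
If the value is \(5/8=(0.101)_2\), greedy posts \(1/8,2/8,3/8,4/8,5/8\).
The informative policy posts \((0.1)_2\), \((0.11)_2\), and \((0.101)_2\).
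Appendix~\ref{app:separation} contains the complete proof, and Table~\ref{tab:comparison} compares it with the original.

\begin{table}[H]
\centering
\caption{The steps of the two proofs of Proposition~\ref{prop:separation}.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lp{0.43\textwidth}p{0.32\textwidth}@{}}
\toprule
Step & \citet{paultosta2026} & This paper\\
\midrule
Clearing prices & Distance formula for \(K\) disjoint, ordered intervals & The price equals the common value\\
Greedy order & Induction on the posterior & The same induction\\
Greedy cost & Normalize the weights and evaluate \(\sum_k\frac{2k(K-k+1)}{K(K+1)}\) & Three symmetric parts add up to \(K+2\)\\
Informative policy & Track a block of profiles, take its middle index, and choose an interior price & Append a \(1\) to the known digits\\
Informative cost & Derive \(T(M)=1+T(\lfloor M/2\rfloor)\) and solve it by induction & Count the digits\\
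\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

The closest work is \citet{paultosta2026}, which contains the only earlier proof of Proposition~\ref{prop:separation} that we know.
We keep its plan of setting one-at-a-time elimination against binary search, as well as its induction for the greedy order.
Our prior also has the same linear weights, listed in reverse.
What we add is the common dyadic value and the description of those weights by a random split.

The underlying effect is familiar from searching and guessing.
\citet{mehlhorn1975} shows that rooting a search tree at its most probable key can be very inefficient, while balancing weights is nearly optimal.
\citet{massey1994} studies the cost of guessing outcomes in decreasing order of probability and shows that it can be large even when entropy is small.
With equal values, greedy clearing is the most-probable-key rule that Mehlhorn analyzes.

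Our two tools are also standard.
Learning a value one binary digit per round is the idea of the bisection auction~\citep{grigorieva2007}.
Finding a mean from the symmetry of the parts of a random split is the classical solution to the first-ace problem~\citep{mosteller1965}.

\section{Scope and Limitations}
\label{sec:limitations}

The contribution is a simpler proof of a known result.
Like the original, it uses correlated values, myopic demand, and a signal of exact clearing, and it does not measure the loss from greedy pricing on typical instances.
The tie between the bidders is only a convenience: Appendix~\ref{app:distinct} shows that the counts persist with distinct values and under either demand tie convention.
\citet{paultosta2026} also prove a secondary theorem about a three-profile example, and Appendix~\ref{app:three} shortens that proof.
Proposition~\ref{prop:separation} depends on neither of these two appendices.

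\section{Conclusion}
\label{sec:conclusion}

When two bidders share a dyadic value, finding a clearing price means identifying an integer.
Under a strictly decreasing prior, greedy pricing takes as many rounds as the integer itself, while bisection takes at most one round per digit.
A prior with mean \((K+2)/3\) then gives the separation with its exact constants.

\appendix

\section{Theoretical Details}

\subsection{Proof of the Separation}
\label{app:separation}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Choose an ordered triple of positive integers with sum \(K+2\) uniformly at random, and let \(N\) be its first entry.
By symmetry, \(\mathbb E[N]=(K+2)/3\).
Exactly \(K+1-k\) triples begin with \(k\), so \(N\) takes the values \(1,\ldots,K\) with positive, strictly decreasing probabilities.
Put \(d=\lceil\log_2(K+1)\rceil\) and give both bidders the value \(z=N/2^d\in(0,1)\).
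Equation~\eqref{eq:gap} becomes \(G=2\max\{0,z-p\}+p-z=|z-p|\), so only \(p=z\) clears.

Suppose a greedy policy has posted \(j/2^d\) in each round \(j<k\) without clearing, which holds vacuously for \(k=1\).
Then \(N\geq k\), and all such values of \(N\) give the same history, with both bidders demanding in every round.
The posterior is therefore the prior conditioned on \(N\geq k\).
Its unique most likely value is \(k\), so the policy posts \(k/2^d\) in round \(k\).
By induction it clears in round \(N\), and \(J_F(\pi_{\mathrm{greedy}})=\mathbb E[N]=(K+2)/3\).

For the informative policy, write \(z=(0.b_1\cdots b_d)_2\).
In round \(t\), knowing \(b_1,\ldots,b_{t-1}\), post \((0.b_1\cdots b_{t-1}1)_2\).
This price is at most \(z\) exactly when \(b_t=1\), so demand reveals \(b_t\).
When \(t\) is the position of the last \(1\) in \(z\), the price equals \(z\) and clears.
Hence \(J_F(\pi_{\mathrm{info}})\leq d\), and the ratio of greedy to optimal cost is at least \((K+2)/(3d)\), which tends to infinity.
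\end{proof}

\subsection{Distinct Values and Demand Ties}
\label{app:distinct}

For \(v_1\geq v_2\), Equation~\eqref{eq:gap} can be written as
\begin{equation}
G(p;v)=\max\{0,p-v_1\}+\max\{0,v_2-p\},
\label{eq:distance}
\end{equation}
which is the distance from \(p\) to \([v_2,v_1]\).
Fix \(0\leq\delta<2^{-d-1}\) and replace the profile \((z,z)\) by \((z+\delta,z-\delta)\in[0,1]^2\).
For an integer \(j\), a price within \(\delta\) of \(j/2^d\) clears exactly when \(N=j\).
It draws two demands when \(N>j\) and none when \(N<j\), so it acts just as the price \(j/2^d\) did above.
Every other price has clearing probability zero and is posted by neither policy.
Both round counts are therefore unchanged.
No bidder is indifferent in a nonclearing round, so the counts also hold if demand requires \(p<v_i\).

\subsection{The Three-Profile Example}
\label{app:three}

The \emph{Bayesian rule} with precision \(\lambda>0\) posts a price maximizing the posterior expectation of \(e^{-\lambda G(p;v)}\)~\citep{brero2019}.
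The next theorem compares this rule with the optimum on three profiles.
Our proof keeps the original reduction to interval endpoints and the identity in Equation~\eqref{eq:endpoint}.
It replaces the other four endpoint comparisons by one reflection and treats the two outer openings together.

\begin{theorem}[{\citealp[Theorem~2]{paultosta2026}}]
\label{thm:three}
Let \(a\geq0\), \(0<w<s\), and \(\lambda>0\).
For \(k=0,1,2\), give the profile \((a+ks+w,a+ks)\) probability \(\rho_k>0\), where \(\rho_0+\rho_1+\rho_2=1\) and
\[
\rho_0\leq\rho_1,\qquad \rho_1+e^{-\lambda s}\rho_0<\rho_2<\tfrac12.
\]
Suppose demand requires \(p<v_i\), prices range over \([0,P]\) with \(P\geq a+2s+w\), and at least three rounds are allowed.
Among policies that clear all three profiles, it is optimal to open in \((a+s,a+s+w)\) and then, if needed, clear the profile that demand identifies.
This takes \(2-\rho_1\) expected rounds.
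The Bayesian rule takes \(2-\rho_2+\rho_0\), which is larger by \(1-2\rho_2>0\).
\end{theorem}

\begin{proof}
By Equation~\eqref{eq:distance}, profile \(k\) clears on \(I_k=[\ell_k,h_k]=[a+ks,a+ks+w]\).
These intervals are disjoint, and \(\rho_0\leq\rho_1<\rho_2\).
The stated opening clears profile \(1\), draws no demand from profile \(0\), and draws two demands from profile \(2\), so the stated policy costs \(2-\rho_1\).

For optimality it suffices to consider deterministic policies, since the others are mixtures of these.
An opening outside \(I_0\cup I_2\) clears with probability at most \(\rho_1\), so it costs at least \(2-\rho_1\).
An opening in \(I_0\) or \(I_2\) gets the same response from the two other profiles, and the next price clears at most one of them.
Then \(\Pr(\tau>1)\geq1-\rho_2\) and \(\Pr(\tau>2)\geq\rho_0\), so the cost is at least \(2-\rho_2+\rho_0=(2-\rho_1)+(1-2\rho_2)\).

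For the Bayesian rule, let \(f_k(p)=e^{-\lambda\operatorname{dist}(p,I_k)}\), so the first score is \(\Psi=\sum_k\rho_kf_k\).
It increases below \(\ell_0\), decreases above \(h_2\), and is strictly convex between adjacent endpoints, so only endpoints can maximize it.
Reflecting \(p\) about the midpoint of \(I_1\) exchanges \(f_0\) with \(f_2\) and preserves \(f_1\).
This changes the score by \((\rho_2-\rho_0)(f_0(p)-f_2(p))\), which is positive to the left of the midpoint.
The only remaining candidate outside \(I_2\) is \(h_1\), and it is excluded by
\begin{equation}
\Psi(\ell_2)-\Psi(h_1)=\bigl(1-e^{-\lambda(s-w)}\bigr)\bigl(\rho_2-\rho_1-e^{-\lambda s}\rho_0\bigr)>0.
\label{eq:endpoint}
\end{equation}

The rule thus opens in \(I_2\).
Neither lower profile demands there, so after a failure the score is proportional to \(\rho_0f_0+\rho_1f_1\).
As before, its maximizers are endpoints of \(I_0\) or \(I_1\).
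If \(\rho_0<\rho_1\), the reflection exchanging these two intervals rules out \(I_0\); if \(\rho_0=\rho_1\), the choice does not affect the cost.
After a second failure only one profile remains, and its score is maximized exactly on its clearing interval.
The cost is \(\rho_2+2\rho_1+3\rho_0=2-\rho_2+\rho_0\).
\end{proof}

\end{document}
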